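# Rare Witnesses Are Unavoidable: A Sharp Inequality for Deletion Radii and Dimension-Free Rates for Reducts and the Core

Claude

*Autonomous unpublished manuscript*

**Highlights**

- One inequality limits the deletion radii of every population, whatever its masses, labels and value ranges
- The largest number of robust minimal discernibility sets in a table is determined up to logarithmic factors
- With bounded value ranges, almost every reduct family forces exponentially rare witnesses
- On $p$ binary attributes, only $2^{\Theta(p^2)}$ reduct families admit a constant radius
- With $N$ atoms and a fixed radius, the minimax rates are $\sqrt{N\log\log N}$ for the core and $\sqrt{N\log N}$ for the family

## Abstract

The speed at which a random sample reveals the reducts of a population is governed by deletion radii. The radius $\mu(e)$ of a minimal discernibility set $e$ is the least mass whose removal destroys it. Tran recently separated the core from the reduct family by making one radius small, and left open how typical this is. We show that small radii are usually forced by the family itself. Our main theorem is a sharp inequality for the radii of an arbitrary population. For $p$ attributes with at most $q$ values each, it gives $\sum_e\mu(e)^2\le(2-1/q)^p$, and the base is optimal for every prime power $q$. Without any restriction on the attributes, it determines up to logarithmic factors how many minimal discernibility sets of bounded size can each survive a given number of row deletions. It follows that, for bounded $q$, almost every reduct family with a prescribed core has an exponentially small radius in every population that realises it, although its core can be realised with radius $1/2$. On binary attributes, only $2^{\Theta(p^2)}$ of the doubly exponentially many families admit a constant radius. Finally, we obtain minimax rates that involve neither probability floors nor the number of attributes. With at most $N$ atoms and radii at least $\gamma$, they are $\gamma^{-1}\sqrt{N\log\log N}$ for the core and $\gamma^{-1}\sqrt{N\log N}$ for the family.

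## 1. Introduction

Rough-set theory summarises a decision table by its reducts, the minimal attribute sets that determine the decision, and by its core, the attributes common to all reducts [1]. Both are encoded by the minimal discernibility sets [2], which we call edges. A sample reveals an edge only when it contains two differently labelled configurations that differ on exactly that set.

Tran [3] measured this difficulty by the deletion radius of an edge. The smallest radius fixes the error exponent of the empirical reduct family, and the smallest radius of a singleton edge fixes that of the empirical core. Giving one configuration a small mass then separates the two targets by an unbounded factor. The difficulty could, however, be an accident of the chosen masses, and the same family might be easy in another population. Tran leaves open how typical the separation is. The dependence of the rates on the number of attributes, classes without known probability floors and the case of comparable radii are also left open. Behind these problems lies one question: how many edges can have a large radius at the same time?

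Database theory has studied which structures can be realised at all. Every Sperner system is a family of keys [4], so Sperner's bound $\binom{p}{\lfloor p/2\rfloor}$ is the natural limit when masses are ignored, and it is the bound used in [3]. Sampling bounds for approximate dependencies grow like the square root of the number of rows [5,6]. Beretta, Harms and Koch [7] found the optimal sample size for selecting $k$ of $p$ Boolean features. It involves $\log\binom pk$, the cost of a union bound over all candidate sets.

Combinatorics and coding theory treat special cases of our question. Han's inequality [8] controls singleton edges. For binary attributes, the level-$d$ inequality [9] can be applied to short edges, with a loss exponential in $d$. For the uniform law on a linear code, edges are supports of minimal codewords, whose number is studied in [10–12]. These results do not give sharp bounds for arbitrary supports, masses and value ranges.

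Secret sharing meets the same objects. A binary label is a secret, the attributes are its shares, and radius $1/2$ on every edge means perfect privacy. Every family can be realised in this way if the value ranges are large enough [13]. With binary shares only ports of binary matroids can [14], and threshold families need large ranges [15,16]. Statistical recovery tolerates far smaller radii, which these results do not address. We know of no earlier sharp bound in that regime.

Our approach uses one random experiment. Draw a configuration, erase each attribute independently, and redraw the erased values from their conditional law. The two configurations witness at most one edge, so the probabilities of the edges sum to at most one. Counting by disjoint events goes back to Lubell [17] and to random contraction [18]. Fixing some shares and counting collisions among the others is the idea of the Kilian–Nisan bound (see [15]). The new step is a sharp lower bound on the probability of each edge, valid for every law on every product set. Its induction on coordinates and its logarithmic exponent resemble Samorodnitsky's inequality for noisy functions [19]. We make three contributions.

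1) We prove an inequality for the radii of every population (Theorem 5). It replaces the base $2$ of Sperner's bound by the optimal base $2-1/q$. It also determines, up to logarithmic factors, the largest number of robust edges in a table with $N$ rows (Theorem 7).

2) We show that the separation is typical among reduct families. With bounded value ranges, almost every family with a prescribed core has an exponentially small radius under every choice of support, labels and masses (Theorem 8). On binary attributes we find the exact exponential order, and we show that only $2^{\Theta(p^2)}$ families admit a constant radius (Theorem 9).

3) We determine the minimax rates of the core, the family and a scale of targets between them, up to universal constants and without probability floors (Theorem 10). Even at a fixed common radius, the family is harder than the core, by a factor of order $\sqrt{\log N/\log\log N}$.

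The results are theoretical. "Typical" refers to counting families, and we make no claim about the frequency of the separation in observed data.

Section 2 fixes the model. Section 3 proves the inequality and its sharpness. Section 4 treats typical families, and Section 5 derives the minimax rates. Section 6 discusses the scope of the results, and Section 7 concludes.

## 2. Preliminaries

This section recalls the model of [3] and introduces the populations used to prove sharpness. Logarithms are natural unless a base is shown.

### 2.1. Populations, reducts and discernibility

**Definition 1 (population).** Let $C=\{a_1,\dots,a_p\}$ be a set of attributes with finite value ranges. A *population* $P$ is a probability law with support $S$ on the condition vectors, together with a non-constant labelling $f$ of $S$. The elements of $S$ are its *atoms*. We write $X$ for a draw from $P$ and put $Y=f(X)$. A *table* is a population with equal masses, and its atoms are called *rows*.

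**Definition 2 (reducts, core and clutter).** A *reduct* is a minimal set $B\subseteq C$ such that $X_B$ determines $Y$. The *core* is the intersection of the reducts. Two atoms *conflict* if their labels differ, and their *discernibility set* is $D(x,x')=\{a:x_a\ne x'_a\}$. The minimal discernibility sets of conflicting pairs are the *edges*. They form the *clutter* $\mathcal C_P$.

The reducts are the minimal transversals of the clutter, and the core consists of the attributes that form singleton edges [2]. Taking minimal transversals is an involution on antichains [20], so the reduct family and the clutter determine each other.

### 2.2. Deletion radii

**Definition 3 (cells and radii).** Let $e\in\mathcal C_P$ and $B=C\setminus e$. A *cell* of $e$ is the set of atoms with a given value $z$ of $X_B$, and we identify it with $z$. Put
$$
w_e(z)=P(X_B=z)-\max_yP(X_B=z,\ Y=y),\qquad \mu(e)=\sum_z w_e(z).
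$$
The cell is *mixed* if $w_e(z)>0$, and $m(e)\ge1$ denotes the number of mixed cells. The number $\mu(e)$ is the *deletion radius* of $e$. We write $\mu_{\rm fam}$ for its minimum over all edges and $\mu_{\rm core}$ for its minimum over singleton edges.

A conflicting pair with discernibility set $e$ is a *witness pair* of $e$. Parts (i)–(iii) of the next lemma are essentially in [3].

**Lemma 1 (witness pairs).**

(i) *The witness pairs of an edge $e$ are the conflicting pairs that lie in a common cell of $e$.*

(ii) *The radius $\mu(e)$ is the least mass of a set of atoms that meets every witness pair of $e$.*

(iii) *A subset of $S$ has the same edges of size at most $d$ as $S$ if and only if it contains a witness pair of each of them.*

(iv) *If the attributes are binary, every mixed cell has exactly two atoms.*

*Proof.* (i) Two atoms share a cell exactly when their discernibility set is contained in $e$. For a conflicting pair, minimality of $e$ forces equality.

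(ii) By (i), a set meets all witness pairs exactly when its removal leaves at most one label in each cell. It is cheapest to leave a heaviest label.

(iii) Necessity is clear. For sufficiency, every discernibility set of size at most $d$ of a conflicting pair contains an edge of size at most $d$.

(iv) Take a conflicting pair in the cell. Any atom of the cell conflicts with one member of the pair. By (i) it differs from that member on all of $e$, so it equals the other member. ∎

Two results of [3, Section 5] give the radii their statistical meaning. We use them only for interpretation. First, the empirical family from $n$ observations is wrong with probability at least $(1-\mu_{\rm fam})^n$, and this is the exact exponential rate. Second, suppose that the core is non-empty and $\mu_{\rm fam}<\mu_{\rm core}$. Then $P$ belongs to a class of three populations on which the minimax sample sizes at error $\delta<1/2$ satisfy
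$$
n_{\rm family}\ge\frac{\log(1/(2\delta))}{-\log(1-\mu_{\rm fam})},\qquad
n_{\rm core}\le\left\lceil\frac{\log(1/\delta)}{\mu_{\rm core}-\mu_{\rm fam}}\right\rceil. \tag{1}
$$

### 2.3. Linear populations

**Definition 4 (linear population).** Let $H$ be a $d\times p$ matrix of rank $d$ over $\mathbb F_q$, and let $u\in\mathbb F_q^d$ be non-zero. The associated *linear population* is the table whose rows are the solutions of $Hx=0$, labelled $0$, and the solutions of $Hx=u$, labelled $1$.

Each label has $q^{p-d}$ rows. Part (ii) below is the averaging argument of Ashikhmin and Barg [10].

**Lemma 2 (edges of linear populations).**

(i) *Every edge of a linear population has $q^{p-d}$ disjoint witness pairs and radius $1/2$.*

(ii) *For every prime power $q$ and $1\le d\le p$, some linear population with these parameters has at least $\frac14\binom pd(1-1/q)^d$ edges of size $d$.*

*Proof.* (i) The edges are the minimal supports of solutions of $Hv=u$. If $v$ has support $e$, translation by $v$ matches the rows labelled $0$ with the rows labelled $1$ within each cell of $e$.

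(ii) Fix $u$ and choose $H$ uniformly among all $d\times p$ matrices. A $d$-set $e$ is an edge if the submatrix $H_e$ is invertible and $H_e^{-1}u$ has no zero entry. This event has probability
$$
\prod_{i=1}^d(1-q^{-i})\cdot\frac{(q-1)^d}{q^d-1}\ \ge\ \frac14(1-1/q)^d .
$$
Some $H$ has at least the expected number of such sets. That number is positive, so this $H$ has rank $d$. ∎

We also use the elementary bound
$$
\binom nj\Big(\frac jn\Big)^j\Big(1-\frac jn\Big)^{n-j}\ge\frac1{n+1}, \tag{2}
$$
which holds because $j$ is a mode of the binomial law with parameters $n$ and $j/n$.

## 3. A witness inequality for arbitrary populations

This section proves an inequality for one attribute, extends it to many attributes, and applies it to witness pairs. In Sections 3.1 and 3.2, fix $0<\theta<1$ and put
$$
s=1-\theta,\qquad \alpha=\log_2(2-\theta)\in(0,1),\qquad g(\pi)=\frac{\pi}{s+\theta\pi}.
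$$

### 3.1. One attribute

**Lemma 3 (one-attribute inequality).** *Every finite probability vector $(\pi_i)$ satisfies $\sum_i g(\pi_i)^{1/\alpha}\le1$.*

*Proof.* Put $\ell(t)=(t^\alpha-1)/s$. This function is increasing and concave, with $\ell(1)=0$ and $\ell(2)=1$. The map $\pi\mapsto g(\pi)^{1/\alpha}$ is an increasing bijection of $(0,1]$, and its inverse is
$$
\phi(u)=\frac1{1+\ell(1/u)} .
$$
It suffices to prove that
$$
\sum_i\phi(u_i)\ge1 \tag{3}
$$
for every probability vector $(u_i)$ with positive entries. Indeed, discard the zero entries of $(\pi_i)$ and suppose that $\sigma=\sum_i g(\pi_i)^{1/\alpha}>1$. Then $u_i=g(\pi_i)^{1/\alpha}/\sigma$ gives $\sum_i\phi(u_i)<\sum_i\pi_i=1$, contrary to Eq. (3).

*Step 1 (two entries).* Write the entries as $1/(1+r)$ and $1/(1+1/r)$ with $r>0$. Then Eq. (3) is equivalent to $\ell(1+r)\,\ell(1+1/r)\le1$. Let $F(x)=\log\ell(1+\exp x)$. Differentiation gives
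$$
\frac1{F'(\log r)}=\frac{(1+r)^\alpha-1}{\alpha r(1+r)^{\alpha-1}}=\int_0^1\Big(\frac{1+r}{1+rt}\Big)^{1-\alpha}dt .
$$
The integral is positive and non-decreasing in $r$, so $F$ is concave. Hence $F(\log r)+F(-\log r)\le2F(0)=0$, as required.

*Step 2 (any number of entries).* For $t\ge2$, concavity gives $(t-1)\ell'(t)\le\ell(t)$ and $\ell'(t)\le1$. Thus $t\ell'(t)\le1+\ell(t)$, and $t/(1+\ell(t))$ is non-decreasing on $[2,\infty)$. Equivalently, $\phi(u)/u$ is non-increasing on $(0,1/2]$. Its value at $1/2$ is $1$.

If every $u_i\le1/2$, then $\phi(u_i)\ge u_i$ and Eq. (3) follows. If $1/2<u_1<1$, the same monotonicity gives $\sum_{i\ge2}\phi(u_i)\ge\phi(1-u_1)$, and Step 1 applies. If $u_1=1$, Eq. (3) is an equality. ∎

Equality holds in Lemma 3 for a fair bit. Larger ranges give no advantage, which is why the first bound below does not mention them.

### 3.2. Random erasures

**Definition 5 (harmonic mass).** Let $Q$ be a law on a finite product set $\Omega=\prod_{a\in B}V_a$. Let $A\subseteq B$ contain each attribute independently with probability $s$. The *harmonic mass* of a point $z$ with $Q(z)>0$ is
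$$
h_Q(z)=\Big(\mathbb E_A\,\frac1{Q(X_A=z_A)}\Big)^{-1}.
$$

**Lemma 4 (erasure inequality).** *Every subset $T$ of the support of $Q$ satisfies*
$$
\sum_{z\in T}h_Q(z)\le|T|^{1-\alpha}.
$$
*If $|V_a|\le q$ for every $a\in B$, the sum is also at most $(s+\theta/q)^{-|B|}$.*

*Proof.* We use induction on $|B|$, for all $Q$ and $T$ simultaneously. If $B=\emptyset$, then $\Omega$ is a single point of harmonic mass $1$, and both bounds hold.

Otherwise fix $b\in B$ and write $z=(z',i)$, where $i=z_b$. Put $\pi_i=Q(X_b=i)$ and $T_i=\{z':(z',i)\in T\}$. Let $Q'$ be the law of the remaining attributes, and let $Q_i$ be their conditional law given $X_b=i$. Each non-empty $T_i$ lies in the supports of both $Q'$ and $Q_i$. Conditioning on whether $b\in A$ gives
$$
\frac1{h_Q(z',i)}=\frac{s/\pi_i}{h_{Q_i}(z')}+\frac{\theta}{h_{Q'}(z')} .
$$
The two numerators sum to $1/g(\pi_i)$. A weighted harmonic mean is at most the corresponding arithmetic mean, so
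$$
h_Q(z',i)\le g(\pi_i)\big[\kappa_i\,h_{Q_i}(z')+(1-\kappa_i)\,h_{Q'}(z')\big],\qquad \kappa_i=\frac{s}{s+\theta\pi_i}. \tag{4}
$$
Sum over $z'\in T_i$ and apply the induction hypothesis to $(Q_i,T_i)$ and to $(Q',T_i)$. Hölder's inequality and Lemma 3 then give
$$
\sum_{z\in T}h_Q(z)\le\sum_i g(\pi_i)|T_i|^{1-\alpha}\le\Big(\sum_i g(\pi_i)^{1/\alpha}\Big)^{\alpha}|T|^{1-\alpha}\le|T|^{1-\alpha}.
$$
For the second bound, Eq. (4) and the induction hypothesis bound the sum by $(s+\theta/q)^{-(|B|-1)}\sum_i g(\pi_i)$. Since $g$ is concave and $g(0)=0$, we have $\sum_i g(\pi_i)\le q\,g(1/q)=(s+\theta/q)^{-1}$. ∎

### 3.3. Main theorem

**Theorem 5 (witness inequality).** *Let $P$ be any population and let $0<\theta\le1$. Then*
$$
\sum_{e\in\mathcal C_P}\theta^{|e|}\,(1-\theta/2)^{\log_2m(e)}\,\mu(e)^2\le1. \tag{5}
$$
*If every attribute has at most $q$ values, then also*
$$
\sum_{e\in\mathcal C_P}\theta^{|e|}\,(1-\theta+\theta/q)^{p-|e|}\,\mu(e)^2\le1. \tag{6}
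$$

*Proof.* By continuity we may assume $\theta<1$.

*Step 1 (the experiment).* Draw $X$ from $P$. Independently, let $A\subseteq C$ contain each attribute with probability $s=1-\theta$. Then draw $X'$ from $P$ conditioned on agreeing with $X$ on $A$. Let $E_e$ be the event that $X,X'$ form a witness pair of $e$. These events are disjoint, so $\sum_e\Pr(E_e)\le1$.

*Step 2 (one edge).* Fix $e$ and put $B=C\setminus e$. Let $Q$ be the law of $X_B$, and let $T$ be the set of mixed cells of $e$. The event $E_e$ requires $A\subseteq B$, which has probability $\theta^{|e|}$. Conditionally on $A\subseteq B$, the set $A$ has the law used in Definition 5.

Given such an $A$, an ordered pair $x,x'$ in the cell $z$ is produced with probability $P(x)P(x')/Q(X_A=z_A)$. By Lemma 1(i),
$$
\Pr(E_e)=\theta^{|e|}\sum_{z\in T}\frac{W(z)}{h_Q(z)},
$$
where $W(z)$ is the sum of $P(x)P(x')$ over the ordered conflicting pairs in $z$. For each atom $x$ of the cell, the atoms of the cell that conflict with $x$ have mass at least $w_e(z)$. Hence $W(z)\ge Q(z)w_e(z)\ge w_e(z)^2$. The Cauchy–Schwarz inequality now gives
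$$
\Pr(E_e)\ge\theta^{|e|}\,\frac{\mu(e)^2}{\sum_{z\in T}h_Q(z)} . \tag{7}
$$

*Step 3 (the denominator).* By Lemma 4, the denominator in Eq. (7) is at most $m(e)^{1-\alpha}=(1-\theta/2)^{-\log_2m(e)}$. When the ranges have at most $q$ values, it is also at most $(1-\theta+\theta/q)^{-(p-|e|)}$. Summing over $e$ proves both inequalities. ∎

For $N\ge2$ and $d\ge1$, define
$$
L_d(N)=d_*\Big(1+\log\frac{\log_2N}{d_*}\Big),\qquad d_*=\min\{d,\log_2N\}.
$$
Thus $L_1(N)=1+\log\log_2N$, and $L_d(N)=\log_2N$ for $d\ge\log_2N$.

**Corollary 6 (sums of squared radii).**

(a) *A population with at most $N$ atoms satisfies $\sum_{|e|\le d}\mu(e)^2\le\exp L_d(N)$.*

(b) *A population whose attributes have at most $q$ values satisfies $\sum_e\mu(e)^2\le(2-1/q)^p$.*

(c) *For every prime power $q$ and $p\ge2$, some population as in (b) has at least $(2-1/q)^p/(4p+4)$ edges, all of radius $1/2$.*

*Proof.* (a) Take $\theta=d_*/\log_2N$ in Eq. (5). For $|e|\le d$ we have $\theta^{|e|}\ge\theta^{d_*}$. Since $m(e)\le N$ and $1-\theta/2\ge\exp(-\theta)$, the second factor is at least $\exp(-d_*)$.

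(b) Take $\theta=q/(2q-1)$ in Eq. (6). Then $1-\theta+\theta/q=\theta$, so every edge has weight $\theta^p$.

(c) The $p+1$ terms $\binom pd(1-1/q)^d$ sum to $(2-1/q)^p$, and the largest is attained at some $d\ge1$. Apply Lemma 2 with this $d$. ∎

### 3.4. Robust edges of a table

Corollary 6(c) shows that Eq. (6) has the right base. Eq. (5) is sharp in the number of rows, the edge size and the radius simultaneously.

**Definition 6 (robust edges).** An edge of a table is *$t$-robust* if it keeps a witness pair after the deletion of any $t-1$ rows. Let $M(N,t,d)$ be the largest number of $t$-robust edges of size at most $d$ in a table with at most $N$ rows. The number of attributes, their ranges and the number of labels are unrestricted.

**Theorem 7 (the extremal number of robust edges).** *Let $3\le d\le k$ be integers, $t=2^k$ and $N\ge2t$. Then*
$$
\frac1{16k^2}\ \le\ \frac{M(N,t,d)}{(N/t)^2\,2^{-d}\binom{k+d}{d}}\ \le\ 3k .
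$$
*The lower bound holds with binary attributes and binary labels.*

*Proof.* *Upper bound.* Consider a table with $N'\le N$ rows, and put $t_e=N'\mu(e)$. Each mixed cell contributes at least $1$ to $t_e$, so $m(e)\le t_e$. By Lemma 1(ii), a $t$-robust edge has $t_e\ge t$. With $\lambda=-\log_2(1-\theta/2)\in(0,1]$, such an edge satisfies
$$
m(e)^{-\lambda}\mu(e)^2\ge t_e^{2-\lambda}/N^2\ge(t/N)^2(1-\theta/2)^k .
$$
Eq. (5) therefore gives $M(N,t,d)\le(N/t)^2\theta^{-d}(1-\theta/2)^{-k}$. Choose $\theta=2d/(k+d)$. By Eq. (2),
$$
\theta^{-d}(1-\theta/2)^{-k}\le(k+d+1)\,2^{-d}\binom{k+d}d,
$$
and $k+d+1\le3k$.

*Lower bound.* Lemma 2 provides a binary linear population on $k+d-2$ attributes, with $t$ rows of each label and at least $2^{-d}\binom{k+d-2}{d-2}$ edges of size $d-2$. Put $J=\lfloor N/(2t)\rfloor\ge N/(4t)$, and add binary attributes $b_1,\dots,b_J,b'_1,\dots,b'_J$. Replace each row by $J$ copies. Among the new attributes, the $i$th copy has a single $1$, placed in $b_i$ if the label is $0$ and in $b'_i$ if the label is $1$.

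The new table has $2Jt\le N$ rows. Its edges are the sets $e\cup\{b_i,b'_j\}$ with $e$ an old edge, and each has $t$ disjoint witness pairs. Hence $M(N,t,d)\ge J^2\,2^{-d}\binom{k+d-2}{d-2}$. Finally,
$$
\binom{k+d-2}{d-2}=\frac{d(d-1)}{(k+d)(k+d-1)}\binom{k+d}d\ge\frac1{k^2}\binom{k+d}d .
$$
∎

For $d>k$, the choice $\theta=1$ and the construction for $d=k$ show that $M(N,t,d)$ equals $N^2/t$ up to a factor polynomial in $k$.

## 4. Families that force rare witnesses

This section fixes the reduct family and asks for the most favourable population that realises it.

**Definition 7 (best attainable radius).** For a reduct family $\mathcal R$, let $\rho_q(\mathcal R)$ be the supremum of $\mu_{\rm fam}$ over all populations with reduct family $\mathcal R$ whose attributes have at most $q$ values.

**Example 1 (threshold families).** Let the reducts be all sets of size $p-d+1$, where $1\le d\le(1-1/q)p$. The edges are all sets of size $d$. Taking $\theta=d/(p(1-1/q))$ in Eq. (6) and using Eq. (2) gives
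$$
\rho_q(\mathcal R)\le\sqrt{p+1}\,(1-1/q)^{d/2}.
$$
The Kilian–Nisan bound [15] excludes perfect privacy for this threshold when $q\le d$. The display is a strong converse. For fixed $q$ and $d$ proportional to $p$, some set of $p-d$ shares predicts the secret with exponentially small error.

### 4.1. Almost every family

Fix $c\ge1$. Let $\mathfrak F_p$ be the set of all non-empty antichains of subsets of $C$ with intersection $\{a_1,\dots,a_c\}$.

**Theorem 8 (separation is typical).**

(a) *Every member of $\mathfrak F_p$ is the reduct family of a table on binary attributes with $\mu_{\rm core}=1/2$ and $\mu_{\rm fam}\ge2^{-p}$.*

(b) *As $p\to\infty$, all but a vanishing fraction of the members $\mathcal R$ of $\mathfrak F_p$ satisfy*
$$
\rho_q(\mathcal R)\le p\exp\Big(-\frac p{4q}\Big)\quad\text{for every }q\ge2,\qquad\text{and}\qquad \rho_2(\mathcal R)\le p^7\,2^{-p}.
$$

*Proof.* The clutters that correspond to $\mathfrak F_p$ consist of the $c$ core singletons and an arbitrary antichain $\mathcal C'$ of sets of size at least two on the other attributes.

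(a) Let the core attributes be independent fair bits. Independently, let the vector $X'$ of the other attributes be uniform on the zero vector and the indicator vectors of the members of $\mathcal C'$. Define
$$
Y=\mathbf 1\{X'=0\}+X_{a_1}+\dots+X_{a_c}\pmod 2 .
$$
Each core singleton is an edge of radius $1/2$. The conflicting pairs that agree on the core attributes have exactly the members of $\mathcal C'$ as discernibility sets. Each of these edges has radius $1/(|\mathcal C'|+1)\ge2^{-p}$.

(b) For large $p$, any subfamily of a middle layer on $p-c$ attributes can serve as $\mathcal C'$. Hence $\log_2|\mathfrak F_p|$ is at least of order $2^p/\sqrt p$, and any set of $2^{O(2^p/p)}$ families is negligible.

*General ranges.* An edge is described by $p$ bits, so at most $2^{2^p/p}$ non-empty clutters have at most $2^p/p^2$ edges. For every other family, Corollary 6(b) gives
$$
\rho_q(\mathcal R)^2\le p^2\,2^{-p}(2-1/q)^p\le p^2\exp\Big(-\frac p{2q}\Big).
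$$

*Binary ranges.* Suppose that a population on binary attributes has $\mu_{\rm fam}\ge p^72^{-p}$. We describe its clutter by a small subset of its atoms. Call an atom *heavy* if its mass is at least $p^22^{-p}$. Keep all heavy atoms, of which there are at most $2^p/p^2$. Keep each other atom independently with probability $p^{-2}$.

Consider an edge $e$ with no witness pair of two heavy atoms. By Lemma 1(iv), each of its mixed cells has $w_e(z)<p^22^{-p}$, so $m(e)>p^5$. The probability that no witness pair of $e$ is kept is thus at most $(1-p^{-4})^{p^5}\le\exp(-p)$. There are at most $2^p$ edges, so for large $p$ all of them keep a witness pair with probability above $1/2$. By Markov's inequality, with probability at least $1/2$ we keep at most $2\cdot2^p/p^2$ atoms that are not heavy.

By Lemma 1(iii), some labelled set of at most $3\cdot2^p/p^2$ atoms therefore has the same clutter as the population. After renaming labels, a labelled atom is described by $2p$ bits. At most $2^{6\cdot2^p/p}$ families arise in this way. ∎

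Take a typical family and any realisation with bounded ranges whose core radius is bounded away from zero. By Eq. (1), it belongs to a class on which the core needs $O(\log(1/\delta))$ observations and the family needs exponentially many. On binary attributes, the simple table in part (a) already has the best family radius up to a polynomial factor.

### 4.2. Counting the families with a large radius

On binary attributes, the exceptional families are far fewer than the preceding proof shows. The next proof samples Fourier characters, a device of Bruck and Smolensky [21]. A related sampling argument for sumsets appears in [22].

**Theorem 9 (few families have a large radius).** *Let $p\ge2$ and $0<\gamma\le1/2$. The number of reduct families realised on $p$ binary attributes with $\mu_{\rm fam}\ge\gamma$ lies between $2^{\lfloor p^2/4\rfloor}$ and $2^{34p^2/\gamma^2}$.*

*Proof.* *Upper bound.* Identify subsets of $C$ with vectors in $\mathbb F_2^p$. For $v\in\mathbb F_2^p$ put
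$$
\beta(v)=\sum_{x:\ x\text{ and }x+v\text{ conflict}}\sqrt{P(x)P(x+v)} .
$$
If $\beta(v)>0$, then $v$ contains an edge. If $v$ is an edge, Lemma 1(iv) gives $\beta(v)\ge2\mu(v)\ge2\gamma$.

Let $\psi=\sqrt P$, and let $\psi_y$ equal $\psi$ on the atoms labelled $y$ and zero elsewhere. Write $\widehat\psi(\xi)=2^{-p/2}\sum_x\psi(x)(-1)^{\xi\cdot x}$. Then
$$
\beta(v)=\sum_x\psi(x)\psi(x+v)-\sum_y\sum_x\psi_y(x)\psi_y(x+v)
=\sum_\xi\Big(\widehat\psi(\xi)^2-\sum_y\widehat{\psi_y}(\xi)^2\Big)(-1)^{\xi\cdot v}.
$$
By Parseval's identity, $\widehat\psi^{\,2}$ and $\sum_y\widehat{\psi_y}^{\,2}$ are probability distributions. Draw $J=\lceil8(p+1)/\gamma^2\rceil$ independent pairs $(\xi_j,\zeta_j)$ from their product, and put
$$
\widetilde\beta(v)=\frac1J\sum_{j=1}^J\big[(-1)^{\xi_j\cdot v}-(-1)^{\zeta_j\cdot v}\big].
$$
Hoeffding's inequality gives $\Pr(|\widetilde\beta(v)-\beta(v)|\ge\gamma)\le2\exp(-J\gamma^2/8)<2^{-p}$. Some choice of the pairs therefore has $|\widetilde\beta(v)-\beta(v)|<\gamma$ for all $v$.

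For this choice, the set $\{v:\widetilde\beta(v)\ge\gamma\}$ includes every edge, and each of its members contains an edge. Its minimal members form the clutter. The family is thus determined by $2pJ\le34p^2/\gamma^2$ bits.

*Lower bound.* Put $k=\lfloor p/2\rfloor$, and let $Y,X_{a_1},\dots,X_{a_k}$ be independent fair bits. For each $j>k$ choose $I_j\subseteq\{a_1,\dots,a_k\}$ and set $X_{a_j}=Y+\sum_{a\in I_j}X_a$ modulo $2$. This is a linear population, so all its radii equal $1/2$. The only reduct inside $\{a_1,\dots,a_k,a_j\}$ is $I_j\cup\{a_j\}$. The $2^{k(p-k)}$ choices therefore give distinct families. ∎

Consequently, in any collection of $2^m$ reduct families, all but a fraction $2^{-m/2}$ have $\rho_2\le9p/\sqrt m$. Small radii are thus also typical among clutters with polynomially many edges, such as clutters of triples.

## 5. Minimax rates without probability floors

This section applies the witness inequality to classes in which the support is unknown and individual atoms may be arbitrarily rare.

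### 5.1. Radius classes and targets

**Definition 8 (radius class and short edges).** Let $\mathcal P(N,\gamma)$ be the class of populations with at most $N$ atoms and $\mu_{\rm fam}\ge\gamma$. For $d\ge1$ put
$$
\Psi_d(P)=\{e\in\mathcal C_P:|e|\le d\}.
$$
The *plug-in estimator* computes $\Psi_d$ on the labelled atoms observed in an i.i.d. sample.

Recovering $\Psi_1$ is equivalent to recovering the core. Recovering $\Psi_p$ is equivalent to recovering the reduct family.

### 5.2. Minimax rates

**Theorem 10 (dimension-free rates).** *There are universal constants $K$ and $N_0$ with the following property. Let $N\ge N_0$, $d\ge1$, $0<\gamma\le1/16$ and $0<\delta\le1/8$, and put*
$$
R=\frac1\gamma\left(\sqrt{N\big(L_d(N)+\log(1/\delta)\big)}+\log(1/\delta)\right).
$$

(a) *For any number of attributes and any ranges, the plug-in estimator recovers $\Psi_d$ from $n\ge KR$ observations with probability at least $1-\delta$, uniformly over $\mathcal P(N,\gamma)$.*

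(b) *If $p\ge2\log_2N$, every estimator with this guarantee needs $n\ge R/K$. This holds for randomised estimators, and for binary attributes and labels.*

The estimate for a single edge in Step 1 is a birthday bound of the kind proved in [7]. The lower bound hides a period in the labels, as in Simon's problem [23].

*Proof.* Write $L=L_d(N)$, so that $L\ge1$.

(a) By Lemma 1(iii), the plug-in estimator is correct exactly when every edge of size at most $d$ has an observed witness pair. Its error is therefore non-increasing in the sample size. A Poisson variable with mean $n$ is at most $2n$ with probability at least $1/2$. It suffices to prove an error bound of $\delta/2$ for a sample of Poisson size with mean $n$, and then to double $n$. In such a sample, the counts of distinct atoms are independent.

*Step 1 (one edge).* In a mixed cell $z$, collect labels one at a time until their mass first reaches $w_e(z)/2$. The overshoot is less than the mass of a heaviest label, so the remaining labels also have mass at least $w_e(z)/2$. Observing both groups yields a witness pair. With $y_z=nw_e(z)/2$, the probability that the cell yields none is at most
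$$
1-(1-\exp(-y_z))^2\le\exp\big(-\tfrac14\min\{y_z,y_z^2\}\big).
$$
For $y_z\le1$ this follows from $1-\exp(-y_z)\ge y_z/2$. For $y_z>1$ it follows from $2\exp(-y_z)\le\exp(-y_z/4)$.

The numbers $y_z$ sum to at least $n\gamma/2$. Either those above $1$ sum to at least $n\gamma/4$, or the others do. In the second case their squares sum to at least $(n\gamma/4)^2/m(e)$. Since the cells are independent,
$$
\Pr(e\text{ has no observed witness pair})\le\exp\Big(-\frac{n\gamma}{16}\Big)+\exp\Big(-\frac{n^2\gamma^2}{64\,m(e)}\Big). \tag{8}
$$

*Step 2 (all edges).* Replace the masses of $P$ by equal masses. The clutter and the mixed cells do not change, and the new radius of $e$ is at least $m(e)/N$. Corollary 6(a) gives
$$
\sum_{|e|\le d}\big(m(e)/N\big)^2\le\exp L .
$$
Put $\tau=n^2\gamma^2/(64N)$ and suppose that $\tau\ge2$. For $x\ge1$ we have $\exp(-\tau x)\le\exp(-\tau)\,x^{-2}$. Apply this to the last term of Eq. (8) with $x=N/m(e)$. There are at most $N^2$ edges, so the total error is at most
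$$
N^2\exp(-n\gamma/16)+\exp(L-\tau).
$$
If $n$ is at least a large universal multiple of $R$, then $\tau\ge L+\log(4/\delta)\ge2$ and $n\gamma\ge16\log(4N^2/\delta)$. Both terms are then at most $\delta/4$.

(b) *Step 3 (a space with many short minimal vectors).* Put
$$
r=\lfloor\log_2N\rfloor-1,\qquad j=\min\{d,r-1\},\qquad b=\lceil r/j\rceil\ge2 .
$$
Choose $j$ disjoint blocks of size $b$ among $r+j-1$ binary coordinates. Let $V$ be the space of vectors whose $j$ block sums are equal modulo $2$. It has dimension $r$.

Let $U\subseteq V$ consist of the $b^j$ vectors with one $1$ in each block and zeros elsewhere. Their supports have size $j\le d$, and none contains the support of another non-zero vector of $V$. For large $N$ we have $d_*/2\le j\le d_*$ and $b\ge\log_2N/(2d_*)$. Hence
$$
L\le2j(1+\log(2b))\le8\log|U| . \tag{9}
$$

*Step 4 (the populations).* Add two binary attributes. This uses at most $2r\le p$ attributes, and any others are held constant. For $f:V\to\{0,1\}$, let $P_f$ have the following atoms:

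- the *light* atoms $(x,0,0)$ for $x\in V$, with label $f(x)$ and mass $\omega=8\gamma\,2^{-r}$;
- the *heavy* atoms $(\mathbf 0,1,0)$, $(\mathbf 0,0,1)$ and $(\mathbf 0,1,1)$, with labels $0,0,1$ and mass $(1-8\gamma)/3\ge1/6$ each.

There are $2^r+3\le N$ atoms. The two added attributes form singleton edges of radius at least $1/6$, and every conflicting pair that involves a heavy atom differs in one of them. Call $v\in V$ a *period* if $f(x+v)=f(x)$ for all $x\in V$. The remaining edges are the minimal supports of the vectors of $V$ that are not periods.

For $u\in U\cup\{0\}$, draw $f$ uniformly among the labellings with period $u$. Let $\mathbb P_u$ be the resulting law of the sample and the estimator's random seed. For $v\in V\setminus\{0,u\}$, the fraction of conflicting pairs among the $2^{r-1}$ pairs $\{x,x+v\}$ is an average of at least $2^{r-2}$ independent fair bits. By Hoeffding's inequality, all these fractions are at least $1/4$ except with probability at most
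$$
\eta=2^r\exp(-2^r/32).
$$
On this event, every edge other than the two added singletons has at least $2^{r-3}$ disjoint witness pairs of light atoms. Its radius is at least $2^{r-3}\omega=\gamma$, so $P_f\in\mathcal P(N,\gamma)$. Moreover, the support of $v\in U$ belongs to $\Psi_d(P_f)$ exactly when $v\ne u$.

*Step 5 (testing).* Take an estimator with error at most $\delta$ on the class, and take $N_0$ large enough that $\eta\le1/8$. For $u\in U$, let $G_u$ be the event that the estimate omits the support of $u$ and contains the supports of all other members of $U$. These events are disjoint, and
$$
\mathbb P_u(G_u)\ge1-\delta-\eta\ge\tfrac34,\qquad\sum_{u\in U}\mathbb P_0(G_u)\le\delta+\eta .
$$
Fix $u\in U$ with $\mathbb P_0(G_u)\le(\delta+\eta)/|U|$.

The observed condition vectors have the same law under $\mathbb P_0$ and $\mathbb P_u$. Given these vectors, let $Z$ count the pairs $\{x,x+u\}$ with both atoms observed. Under $\mathbb P_0$, the labels of the distinct observed light atoms are uniform. Under $\mathbb P_u$, they are uniform subject to $Z$ equalities on disjoint pairs. The likelihood ratio $\Lambda=d\mathbb P_u/d\mathbb P_0$ therefore satisfies $\mathbb E_0\Lambda^2=\mathbb E\,2^Z$.

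The variable $2^Z$ counts the sets of fully observed pairs. Any $2i$ given light atoms are all observed with probability at most $(n\omega)^{2i}$. Since $2^r\ge N/4$,
$$
\mathbb E_0\Lambda^2\le(1+n^2\omega^2)^{2^{r-1}}\le\exp(128\,n^2\gamma^2/N).
$$
The Cauchy–Schwarz inequality gives $9/16\le\mathbb E_0\Lambda^2\cdot\mathbb P_0(G_u)$. As $\delta+\eta\le1/4$, it follows that
$$
\frac{128\,n^2\gamma^2}{N}\ge\log|U|+\frac12\log\frac1{\delta+\eta}.
$$
For large $N$ we have $\log(1/\eta)\ge N/256$. With Eq. (9), we obtain a universal $c_0>0$ such that
$$
n\ge\frac{c_0}\gamma\sqrt{N\big(L+\min\{\log(1/\delta),N\}\big)} . \tag{10}
$$

*Step 6 (small error probabilities).* By Step 4, the class contains two populations $P_f$ with different targets. They agree on the heavy atoms, so their sample laws overlap by at least $(1-8\gamma)^n\ge\exp(-16\gamma n)$. The two error probabilities sum to at least this overlap. Hence $n\ge\log(1/(2\delta))/(16\gamma)$. When $\log(1/\delta)>N$ we have $\sqrt{N\log(1/\delta)}\le\log(1/\delta)$, so this bound and Eq. (10) together give $n\ge R/K$. ∎

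**Corollary 11 (core and family on a common class).** *Fix $\delta\le1/8$. Under the conditions of Theorem 10(b), the minimax sample sizes on $\mathcal P(N,\gamma)$ satisfy*
$$
n_{\rm core}=\Theta\Big(\frac{\sqrt{N\log\log N}}{\gamma}\Big),\qquad n_{\rm family}=\Theta\Big(\frac{\sqrt{N\log N}}{\gamma}\Big).
$$

*Proof.* Take $d=1$ and $d=p$ in Theorem 10. ∎

The ratio is unbounded even for $\gamma=1/16$, where all radii of all members of the class are within a constant factor of one another.

## 6. Discussion

This section describes the mechanism, its limits and the remaining questions.

### 6.1. Competition between edges

The edges of a population share one unit of probability in the erasure experiment. Comparing Eqs. (5) and (6) shows how much each must use. An edge with $m(e)$ mixed cells is charged as if there were only $\log_2m(e)$ binary attributes outside it, however many attributes the population really has. The core has at most $p$ edges, and all of them can have radius $1/2$. A typical clutter has too many edges for that, so some must have rare witnesses.

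The experiment is also a procedure. Suppose that one can draw a random configuration with prescribed values on chosen attributes. By Eq. (7) and the proof of Corollary 6(a), one run finds a given edge of size at most $d$ with probability at least $\mu(e)^2\exp(-L_d(N))$. At a fixed radius and confidence, the core is then found in a number of runs polylogarithmic in $N$ and independent of $p$.

### 6.2. Limitations

Theorem 8 gives all families equal weight, which is not a model of observational data. The bounds are also weak for small numbers of attributes. Some restriction on the ranges is needed in that theorem, because every family has a realisation of radius $1/2$ when the ranges are unrestricted [13].

Theorem 10 assumes deterministic labels, a bound on the support and a bound on the radii. The plug-in estimator uses neither bound, but its guarantee does, so the theorem does not provide a stopping rule. All proofs concern exact reducts and use the exact minimality of edges.

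### 6.3. Future work

For $q\ge3$, the exact exponential order of the typical radius is not determined here, and we have no analogue of Theorem 9. We do not know whether the base $2-1/q$ is optimal when $q$ is not a prime power. For variable-precision reducts the picture may change. In secret sharing, small reconstruction and privacy errors remove some restrictions on the share alphabet [24], and approximate reducts may avoid rare witnesses for a similar reason.

## 7. Conclusion

The deletion radii of every population obey one sharp inequality. With bounded value ranges, it forces almost every reduct family to have exponentially rare witnesses under every choice of support and masses. The gap between the core and the family is therefore usually a property of the family itself. When all radii are large, the same inequality removes the number of attributes from the sample complexity and leaves a gap of order $\sqrt{\log N/\log\log N}$.
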